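# The number of inversions needed for a fractional power of an operator, uniformly in the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real rational approximations to $\mathcal L^{-\alpha}$ that are valid for all self-adjoint operators with spectrum in $[1,+\infty)$. We determine the least number of inversions needed for an accuracy $\varepsilon$, up to an additive constant that depends neither on $\alpha\in(0,1)$ nor on $\varepsilon$. The constant is not evaluated. The formula involves the maximum of the Jacobi zeta function, and it shows that Stahl's asymptotic law for the degree $m\to\infty$ holds exactly when $\alpha m\to\infty$. The same function gives the limiting error of the $n$-point Gauss–Laguerre approximation when $\alpha\sqrt n$ has a finite positive limit.

## 1. Introduction

Fractional diffusion problems such as $(-\Delta)^\alpha u=f$ are often solved by replacing a fractional power with a rational function. Let $\mathcal L$ be self-adjoint with spectrum in $[1,+\infty)$, and let $0<\alpha<1$. If

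$$
r(\lambda)=c_0+\sum_{j=1}^m\frac{c_j}{\lambda+t_j},\qquad c_j,t_j>0\quad(j\ge1), \tag{1}
$$

then $r(\mathcal L)$ costs $m$ inversions. The worst value of $\|\mathcal L^{-\alpha}-r(\mathcal L)\|$ over these operators is $\sup_{\lambda\ge1}|\lambda^{-\alpha}-r(\lambda)|$. We denote by $E_m(\alpha)$ the minimum of this quantity over all real rational functions whose numerator and denominator have degree at most $m$. It is attained by a function of the form (1), see Section 6.1. We let $m(\alpha,\varepsilon)$ be the least $m$ with $E_m(\alpha)\le\varepsilon$.

Aceto and Novati [1] apply the $n$-point Gauss–Laguerre rule to both integrals in

$$
\lambda^{-\alpha}=\frac{\sin\alpha\pi}{\alpha\pi}\int_0^\infty\frac{e^{-x}\,dx}{1+e^{-x/\alpha}\lambda}
+\frac{\sin\alpha\pi}{(1-\alpha)\pi}\int_0^\infty\frac{e^{-x}\,dx}{e^{-x/(1-\alpha)}+\lambda}. \tag{2}
$$

For fixed $\alpha$ and large $n$, they estimate the error of the resulting function $R_{2n-1,2n}$ by

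$$
4\sin(\alpha\pi)\exp\big(-3(n\alpha^2\pi^2)^{1/3}\big). \tag{3}
$$

They then lower the cost by truncating the two rules and equalizing their errors. The benchmark for all such methods is the theorem of Stahl [13], which sharpens [8, 16]: for fixed $\alpha$,

$$
E_m(\alpha)\sim4^{1+\alpha}\sin(\alpha\pi)\,e^{-2\pi\sqrt{\alpha m}},\qquad m\to\infty. \tag{4}
$$

The survey [11] lists this as the sharpest known result. The exponent in (4) is attained by tapered poles together with a polynomial of degree $O(\sqrt m)$ [10, 15, 17]. The bound in [17] has an unspecified constant, and its displayed prefactor tends to $1$ as $\alpha\to0$.

Both (3) and (4) tend to zero when $\alpha\to0$ at fixed degree, but the true errors do not. For (3) the reason is visible in (2). The first integrand has a whole line of poles, spaced by $2\pi\alpha$, and (3) accounts for only two of them. Similarly, the cube-root bounds in [5] concern one singularity at a prescribed distance from the real axis. We therefore ask what the other poles contribute, and how the number of inversions can be chosen a priori with no restriction on $\alpha$.

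The answer is expressed through the functions

$$
Z(\varphi,\rho)=2\pi\sum_{p=1}^\infty\frac{\sin(2\pi p\varphi)}{\sinh(2\pi^2p\rho)},\qquad
M(\rho)=\max_{\varphi}Z(\varphi,\rho),\qquad\rho>0.
$$

We shall see that $M$ is a decreasing bijection of $(0,+\infty)$. We can thus define $D$ and $\Phi$ by

$$
M(D(s))=4\pi e^{-s},\qquad\Phi(T)=\int_{-\infty}^TD(s)\,ds.
$$

Our main result, Proposition 5, gives an absolute constant $C$ such that, for all $\alpha\in(0,1)$ and $\varepsilon>0$,

$$
\left|m(\alpha,\varepsilon)-\frac{\Phi(T)}{\alpha}\right|\le C,\qquad
T=\ln\frac{4^{1+\alpha}\sin\alpha\pi}{\varepsilon}. \tag{5}
$$

This implies (4), which the proof does not use. It also describes the transition from (4) to $E_m(\alpha)\sim1/(2m)$, which occurs when $\alpha m$ is of order one. We have not found this transition in the literature.

The proof carries the equalization of [1] to its limit, by making the local quadrature error the same at every point. It combines the contour method of [3] with quadrature at Bessel zeros [7, 12] and with the classical theory of interpolation of Markov functions [9].

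Section 2 studies $Z$, $M$ and $D$. Section 3 treats the Gauss–Laguerre rule for small $\alpha$. The fully equalized rule is defined in Section 4 and analyzed in Section 5. In Section 6 we prove (5) and derive its consequences.

## 2. Error analysis for equispaced nodes

Let $\ell(u)=\frac14\operatorname{sech}^2(u/2)$, the derivative of $(1+e^{-u})^{-1}$. Its Fourier transform is $\pi\omega/\sinh\pi\omega$. Put $h=1/\rho$, and let $\{\cdot\}$ denote the fractional part. The Fourier series of the sawtooth gives

$$
Z(\varphi,\rho)=\int_{\mathbb R}h\left(\tfrac12-\{\varphi+\rho u\}\right)\ell(u)\,du. \tag{6}
$$

Integrating the sawtooth jump by jump, we also have

$$
Z(\rho y,\rho)=\frac h2\tanh\frac y2-y+h\sum_{j\ge1}\left(\frac1{1+e^{jh-y}}-\frac1{1+e^{jh+y}}\right). \tag{7}
$$

Thus $Z$ is the error of the trapezoidal rule of step $h$, which underlies the sinc method [4], in the limit $\alpha\to0$.

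**Proposition 1.** *The function $Z(\cdot,\rho)$ is odd and has one maximum per period, at a point $\varphi_*(\rho)\in(0,\frac12)$ depending continuously on $\rho$. The function $M$ is a real-analytic bijection of $(0,+\infty)$, with $M'<0$ and $M(\rho)>4\pi e^{-2\pi^2\rho}$. For some $s_0,d_0>0$, the function $D$ is holomorphic in $\{\operatorname{Re}s>s_0\}\cup\{|\operatorname{Im}s|<d_0\}$, where*

$$
\begin{aligned}
D(s)&=\frac{s}{2\pi^2}+O(e^{-2\operatorname{Re}s}),&&\operatorname{Re}s\to+\infty,\\
D(s)&=\frac{e^s}{8\pi}\big(1+O(|s|e^{\operatorname{Re}s})\big),&&\operatorname{Re}s\to-\infty.
\end{aligned} \tag{8}
$$

*Proof.* Let $q=e^{-2\pi^2\rho}$, and let $\mathbf K,\mathbf E$ be the complete elliptic integrals with nome $q$. Then $Z=2\mathbf K\operatorname{zn}(2\mathbf K\varphi)$, where $\operatorname{zn}$ is the Jacobi zeta function and $\operatorname{zn}'=\operatorname{dn}^2-\mathbf E/\mathbf K$ [6, §22.16(iii)]. Since $\operatorname{dn}'<0$ on $(0,\mathbf K)$, the maximum is unique and nondegenerate. Hence $\varphi_*$ and $M$ are real-analytic. Moreover,

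$$
M\ge Z(\tfrac14,\rho)=4\pi\sum_{j\ge0}\frac{q^{2j+1}}{1+q^{4j+2}}\ge\frac{4\pi q}{1-q^4}>4\pi q.
$$

For $\rho_1<\rho_2$, consider the harmonic function

$$
2\pi\sum_{p\ge1}\frac{\sinh(2\pi pu)\sin(2\pi p\varphi)}{\sinh(2\pi^2p\rho_1)\sinh(2\pi^2p\rho_2)}.
$$

It equals $0$, $Z(\varphi,\rho_2)$ and $Z(\varphi,\rho_1)$ at $u=0$, $\pi\rho_1$ and $\pi\rho_2$, respectively. The maximum principle gives $M(\rho_2)\le(\rho_1/\rho_2)M(\rho_1)$, so $M'<0$.

We have $Z/(4\pi q)=\sin2\pi\varphi+q\sin4\pi\varphi+O(q^2)$. By the implicit function theorem, $M=4\pi q(1+O(q^2))$ is holomorphic near $q=0$. Inverting this function gives the first formula in (8).

For the second, put $y=\ln h+v$ in (7), with $|v|\le1$, $|\arg h|<\pi/4$ and $|h|$ large. We obtain

$$
Z=\frac h2-\ln h-v-e^{-v}+O(|h|^{-1}).
$$

There is a simple critical point near $v=0$. Hence $M=h/2-\ln h-1+O(|h|^{-1})$ is holomorphic in this sector. By Rouché's theorem, $M=4\pi e^{-s}$ has a holomorphic solution $h=8\pi e^{-s}+O(|s|)$ when $|\operatorname{Im}s|<\pi/8$ and $-\operatorname{Re}s$ is large. Compactness covers the intermediate values of $s$. ∎

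From (8) and Cauchy's estimates we get, for real $s$,

$$
D(s)\asymp\ln(1+e^s),\qquad D'(s)\asymp\min(1,e^s),\qquad D''(s)=O(e^{-|s|}). \tag{9}
$$

The corresponding upper bounds hold in the complex domain, after decreasing $d_0$ and increasing $s_0$. Also $D(s)>\max(s,0)/(2\pi^2)$. Therefore, for some constant $c_*>0$,

$$
\Phi(T)=\frac{T^2}{4\pi^2}+c_*+O(e^{-2T})\quad(T\ge0),\qquad
\Phi(T)\sim\frac{e^T}{8\pi}\quad(T\to-\infty). \tag{10}
$$

We shall need to separate the nearest pair of poles from the others. From now on $d=3\pi/2$. With $z_0=qe^{2\pi i\varphi}$, we have

$$
Z(\varphi,\rho)=2\operatorname{Re}\frac{-2\pi iz_0}{1-z_0}
-\frac1{\pi\rho}\operatorname{Im}\int_{\mathbb R+id}\ln\big(1-e^{2\pi i(\varphi+\rho u)}\big)\ell(u)\,du. \tag{11}
$$

To check this, expand both terms in powers of $e^{2\pi i\varphi}$, move the line to $\operatorname{Im}u=2\pi$, and use the $2\pi i$-periodicity of $\ell$. The coefficients of $\sin2\pi p\varphi$ are $4\pi q^p$ and $4\pi q^{3p}/(1-q^{2p})$. Their sum is $2\pi/\sinh(2\pi^2p\rho)$.

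## 3. The Gauss–Laguerre approach for small $\alpha$

**Proposition 2.** *Let $n\to\infty$ and $\alpha\sqrt n\to c\in(0,+\infty)$. Then*

$$
\frac1\alpha\sup_{\lambda\ge1}\left|\lambda^{-\alpha}-R_{2n-1,2n}(\lambda)\right|
\longrightarrow\max_{x>0}\,e^{-x}M\!\left(\frac{c}{\pi\sqrt x}\right). \tag{12}
$$

*Suppose that the first rule is truncated after its first $k$ nodes, that the second is truncated in any way, and that the error remains $O(\alpha)$. Then $k\ge(1+o(1))\frac2\pi\sqrt{n\ln(1/\alpha)}$.*

*Proof.* Let $\vartheta_j=z_j^2$ and $w_j$ be the nodes and weights. Put $\Delta_n(x)=e^{-x}-\sum_{\vartheta_j>x}w_j$ for $x\ge0$, and $\Delta_n(x)=0$ for $x<0$. The Chebyshev–Markov–Stieltjes inequalities [14, §3.41] state that

$$
\sum_{i>j}w_i<e^{-\vartheta_j}<\sum_{i\ge j}w_i. \tag{13}
$$

The function $v(z)=\sqrt z\,e^{-z^2/2}L_n(z^2)$ satisfies $v''+Qv=0$, where $Q=\bar n-z^2+1/(4z^2)$ and $\bar n=4n+2$ [14, (5.1.2)]. The formula $w_j=1/(\vartheta_jL_n'(\vartheta_j)^2)$ becomes $w_j=4z_je^{-z_j^2}/v'(z_j)^2$.

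On $J=[n^{-1/6},\sqrt{2\ln n}\,]$ the function $Q$ is monotone and equals $\bar n(1+O(n^{-2/3}))$. By Sturm's theorem, the zeros in $J$ have spacing $\pi\bar n^{-1/2}(1+O(n^{-2/3}))$. Since $(v'^2+Qv^2)'=Q'v^2$, the quantity $v'^2+Qv^2$ is constant on $J$ to the same relative accuracy.

To find this constant we use [14, Theorem 8.22.4]:

$$
e^{-x/2}L_n(x)=J_0(\sqrt{\bar nx})+O(x^{5/4}n^{-3/4}),\qquad1/n\le x\le1.
$$

At a maximum of $|v|$ near $n^{-1/6}$, this gives $v'^2+Qv^2=\frac2\pi\sqrt{\bar n}\,(1+O(n^{-2/3}))$. Hence on $J$

$$
w_j=\frac{z_{j+1}-z_{j-1}}2\cdot2z_je^{-z_j^2}\big(1+O(n^{-2/3})\big).
$$

These are trapezoidal weights for $\int2ze^{-z^2}dz$. By (13), the mass to the right of $J$ is $O(n^{-2})$. Summing from the right, we obtain $\Delta_n(\vartheta_j)=w_j/2+O(n^{-2/3})$ for $z_j\in J$.

To the left of $J$, the gaps between the $\vartheta_j$ are $O(n^{-2/3})$ by Sturm's theorem. There (13) gives $\Delta_n=O(n^{-2/3})$. Let $N_n$ be piecewise linear, with $N_n(0)=0$ and $N_n(\vartheta_j)=j$, and constant after the last node. We have shown that, uniformly for $x\ge0$,

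$$
\sqrt n\,\Delta_n(x)=\pi\sqrt x\,e^{-x}\left(\tfrac12-\{N_n(x)\}\right)+o(1). \tag{14}
$$

Put $x=\alpha\ln\lambda$. Integration by parts shows that the error for the first integral in (2) is $\int\Delta_n(x+\alpha u)\ell(u)\,du$. By (14) and (6), this equals

$$
\alpha\left[e^{-x}Z\!\left(N_n(x),\frac c{\pi\sqrt x}\right)+o(1)\right],
$$

uniformly on compact subsets of $x>0$. By (14), its ratio to $\alpha$ is uniformly small for $x$ near $0$ or $+\infty$.

The second integrand in (2), without the weight, has total variation at most $1$. Its contribution to the error is therefore $O(\alpha\sup|\Delta_n|)=o(\alpha)$. On compact subsets of $x>0$, the function $N_n$ increases by $1$ over intervals of length $O(n^{-1/2})$. This proves (12).

Finally, all terms discarded by a truncation are positive. At $\lambda=1$, those of the first rule add up to at least $\frac{\sin\alpha\pi}{2\alpha\pi}e^{-\vartheta_{k+1}}$, by (13). Thus $\vartheta_{k+1}\ge\ln(1/\alpha)-O(1)$. The spacing found above gives the bound on $k$. ∎

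**Remark 1.** Replacing $M(\rho)$ with $4\pi e^{-2\pi^2\rho}$ in (12) gives $4\pi\exp(-3(\pi c)^{2/3})$, which corresponds to (3). By Proposition 1, the true limit is strictly larger, and the ratio is unbounded as $c\to0$. By (5), an accuracy of order $\alpha$ is attainable with $O(1/\alpha)$ inversions. In this regime, truncation therefore loses a factor of order at least $\sqrt{\ln(1/\alpha)}$.

## 4. A fully equalized approach

Set $\lambda=\cosh^2(y/2)$ with $y\ge0$, and $t=\sinh^2(\eta/2)$. The formula $\lambda^{-\alpha}=\frac{\sin\alpha\pi}\pi\int_0^\infty t^{-\alpha}(\lambda+t)^{-1}dt$ becomes

$$
\lambda^{-\alpha}=\int_0^\infty w(\eta)k(\eta,y)\,d\eta,
$$

where

$$
\begin{aligned}
k(\eta,y)&=\frac{\sinh\eta}{2(\lambda+t)}=\frac12\tanh\frac{\eta-y}2+\frac12\tanh\frac{\eta+y}2,\\
w(\eta)&=\frac{\sin\alpha\pi}{\pi}t^{-\alpha}=\frac\varepsilon{4\pi}e^{T-\alpha\eta}(1-e^{-\eta})^{-2\alpha}.
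\end{aligned}
$$

Section 2 suggests that nodes of local density $\rho$ produce an error of size $wM(\rho)$. This size is about $\varepsilon$ when $\rho=D(T-\alpha\eta)$. We construct two rules, with densities slightly above and slightly below this one.

Let $\kappa$ be a large constant, let $A=\kappa^4$, and let $T_0\ge\kappa$ be large in terms of $\kappa$. In this section and the next we assume $T\ge T_0$. Implied constants are absolute and independent of $\kappa$, except in $O_\kappa$.

We work in the rectangle $|\operatorname{Re}\eta|\le X$, $|\operatorname{Im}\eta|\le d$, where $T-\alpha X=\ln(A\alpha)$. For $x=\operatorname{Re}\eta\ge0$ we use the abbreviations

$$
\begin{gathered}
s=T-\alpha x,\qquad\mu=\min(1,e^s),\qquad b=e^{-s/4},\\
\tau_j=\alpha^j+(1+x)^{-1-j},\qquad\delta=\frac1{T(1+x)^2}+\alpha b.
\end{gathered}
$$

They satisfy

$$
A\alpha\le e^s,\qquad\kappa\alpha b\le\alpha^{3/4},\qquad b\tau_1=O(\delta). \tag{15}
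$$

For the last bound, note that $b=O(1/T)$ if $s\ge T/2$, while $(1+x)^{-2}\le\alpha$ otherwise.

With either choice of sign, define the even functions

$$
\begin{gathered}
g(\eta)=\eta\coth\frac\eta2,\qquad
P(\eta)=\frac1{100+\eta^2}+\kappa\alpha\,e^{-(T-\alpha g(\eta))/4},\\
S=T-\alpha g\pm P,\qquad\rho=D(S).
\end{gathered}
$$

The function $g-\eta$ and its derivatives are $O((1+x)e^{-x})$. Hence

$$
S=s+O\big(\alpha^{3/4}+(1+x)^{-2}\big),\qquad S'=O(\tau_1),\qquad S''=O(\tau_2).
$$

Fix a large absolute constant $s_1$. If $s>s_1$, then $\rho=s/(2\pi^2)+O(1)$ by (8). If $s\le s_1$, then $\alpha\le e^{s_1}/A$ and $x\ge T-s_1$, so $S-s$ is as small as we wish. It follows that $\rho$ is holomorphic in the rectangle, and that

$$
|\arg\rho|\le\frac\pi8,\qquad|\rho|\asymp\ln(1+e^s),\qquad\operatorname{Im}\rho=O(1),\qquad\rho'=O(\mu\tau_1). \tag{16}
$$

Put $\theta(\eta)=\pi\int_0^\eta\rho$. By (16), $|\arg(\theta/\eta)|\le\pi/8$, and $\operatorname{Im}\theta$ has the sign of $\operatorname{Im}\eta$. Since $\operatorname{Re}\rho\gtrsim T$ for $x\le T/(2\alpha)$, we have

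$$
|\theta|\gtrsim T\min(1+x,\,T/\alpha)\qquad(|\eta|\ge1). \tag{17}
$$

Together with $|\rho|=O(\mu T)$, this gives $|\rho||\theta|^{-2}=O(\mu\min(\tau_1,\delta))$.

Hankel's expansions [6, §10.17] define a function $B$, real on the positive axis, such that

$$
e^{2\pi iB(z)}=-\frac{H^{(1)}_{-\alpha}(z)}{H^{(2)}_{-\alpha}(z)},\qquad
B(z)=\frac z\pi+\frac\alpha2+\frac14+O(1/z).
$$

This holds for large $|z|$ in $|\arg z|\le3\pi/4$, uniformly in $\alpha$. By Cauchy's estimates it can be differentiated in $|\arg z|\le5\pi/8$. Integrating $\pi B'=1+O(z^{-2})$ along a circular arc gives $\pi\operatorname{Im}B(z)=\operatorname{Im}z\,(1+O(|z|^{-2}))$.

Thus, for $\eta$ in the first quadrant with $|\eta|\ge1$, the function $N=B\circ\theta$ satisfies

$$
N'=\rho\,(1+O(|\theta|^{-2})),\qquad
\operatorname{Im}N=\frac{\operatorname{Im}\theta}\pi(1+O(|\theta|^{-2})),\qquad
N''=O(\mu\tau_1). \tag{18}
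$$

On $[X-1/\alpha,X]$ the increment of $N$ is $\gtrsim\alpha^{-1}\ln(1+A\alpha)\ge\ln(1+A)$. We can therefore choose $Y$ in this interval with $N(Y)\in\mathbb Z+\frac12$.

Let $\zeta_j$ be the positive zeros of $J_{-\alpha}$, and define the nodes by $\theta(\eta_j)=\zeta_j$. Our two rules are

$$
r_\pm(\lambda)=c_0+\sum_{\eta_j<Y}v_j\,k(\eta_j,y),\qquad
v_j=\frac{2w(\eta_j)}{\pi\rho(\eta_j)\,\zeta_jJ_{-\alpha}'(\zeta_j)^2}. \tag{19}
$$

They have the form (1). The constant $c_0$ is specified in the next proof.

## 5. Error analysis for $\lambda^{-\alpha}$

Put $y_1=Y-2\alpha^{-1}\ln A$ and $\lambda_1=\cosh^2(y_1/2)$.

**Proposition 3.** *Let $T\ge T_0$. For a suitable $c_0$ in each rule, the following statements hold.*

1. *On $[1,\lambda_1]$ we have $|\lambda^{-\alpha}-r_+|\le\varepsilon$ and $|\lambda^{-\alpha}-r_-|=O(\varepsilon)$.*
2. *For $0\le y\le y_1$, the interval $[\cosh^2(y/2),\lambda_1]$ contains at least $2\Phi(T-\alpha y)/\alpha-O_\kappa(1)$ points at which $\lambda^{-\alpha}-r_-$ exceeds $\varepsilon$ in modulus, with alternating signs.*
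3. *For $0\le y\le Y$, each rule has $\Phi(T-\alpha y)/\alpha+O_\kappa(1)$ nodes in $(y,Y)$.*

*Proof.* We proceed in five steps. By continuity, we may assume $0<y\le y_1$ in the first four.

*Step 1: the remainder as a contour integral.* Let $F=t^{-\alpha}J_\alpha(\theta)/J_{-\alpha}(\theta)$. This is $(\theta/\sinh(\eta/2))^{2\alpha}$ times an even meromorphic function of $\theta$. Hence $F$ is even and meromorphic in the rectangle. The zeros of $J_{-\alpha}$ are real and simple, so the only poles of $F$ are the points $\pm\eta_j$. The Wronskian

$$
J_\alpha J_{-\alpha}'-J_\alpha'J_{-\alpha}=-\frac{2\sin\alpha\pi}{\pi z}
$$

shows that the residue at $\eta_j$ is $-v_j$.

The principal power $(-t)^{-\alpha}$ is even and holomorphic off the real axis. It has jump $2\pi iw$ across $\eta>0$, and it equals $\lambda^{-\alpha}$ at $\pm y\pm i\pi$. At these four points $k$ has simple poles with residue $1$.

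Put $\mathcal E=(-t)^{-\alpha}-F$, and integrate $\mathcal Ek$ around $|\operatorname{Re}\eta|\le Y$, $|\operatorname{Im}\eta|\le d$. The residue theorem and the symmetries give

$$
\int_0^Ywk\,d\eta-\sum_{\eta_j<Y}v_jk(\eta_j,y)
=2\operatorname{Re}\mathcal E(y+i\pi)-\frac1\pi\operatorname{Im}\int_\gamma\mathcal Ek\,d\eta, \tag{20}
$$

where $\gamma$ runs from $Y$ to $Y+id$ and then to $id$. Since $e^{i\pi\alpha}J_{-\alpha}-J_\alpha=i\sin(\alpha\pi)H^{(1)}_{-\alpha}$, in the first quadrant we have

$$
\mathcal E=-2\pi iw\frac{e^{2\pi iN}}{1-e^{2\pi iN}}
=a\,\frac{d}{d\eta}\ln(1-e^{2\pi iN}),\qquad a=\frac w{N'}. \tag{21}
$$

*Step 2: a primitive of $\mathcal E$ on the line $\eta=x+id$.* Write $Q=|e^{2\pi iN}|$. By (16) and (18),

$$
Q=O(e^{-3s/2}),\qquad1-Q\gtrsim\mu,\qquad|N'|\gtrsim\mu,\qquad a=O(\varepsilon e^s/\mu).
$$

Considering separately $s\ge0$ and $s\le0$, we find

$$
|a|\,|\ln(1-Q)|+|a|\,\frac{\mu Q}{1-Q}=O(\varepsilon b). \tag{22}
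$$

Up to an additive constant, $\ln a=\ln(e^S/D(S))+U$, where

$$
U=\alpha(g-\eta)-2\alpha\ln(1-e^{-\eta})\mp P-\ln(\pi B'(\theta)).
$$

We claim that, for $j=1,2$,

$$
(\ln a)^{(j)}=O(\tau_j)\quad(s\ge0),\qquad
(\ln a)^{(j)}=O(\alpha^j\mu b)\quad(s\le0). \tag{23}
$$

The first bound follows from (17) and the bounds on $S'$ and $S''$. For $s\le0$ we have $x\ge T/\alpha$ and $S^{(j)}=O(\alpha^j)$. By (8), the derivatives of $\ln(e^S/D(S))$ with respect to $S$ are $O((1+|s|)e^s)=O(\mu b)$. The second term of $P$ has $j$-th derivative $O(\alpha^j\kappa\alpha b)$. The remaining terms of $U^{(j)}$ are $O(\alpha^3)$. Since $\kappa\alpha\le\mu$ by (15), the second bound follows.

Put $a_1=a'/(2\pi iN')$. From (23) and $N''/N'=O(\tau_1)$ we get

$$
|a_1|Q=O(\varepsilon b\tau_1),\qquad|a_1'|Q=O(\varepsilon b\tau_2).
$$

By (21), a primitive of $\mathcal E$ is

$$
G=a\ln(1-e^{2\pi iN})+a_1\operatorname{Li}_2(e^{2\pi iN})
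-\int_{1/\alpha+id}^{\eta}a_1'\operatorname{Li}_2(e^{2\pi iN})\,d\eta.
$$

We have $|\operatorname{Li}_2(z)|\le2|z|$ in the unit disc. Also $|\int_{1/\alpha}^xb\tau_2|=O(b\tau_1)$. Indeed, $b$ changes by a bounded factor on $[0,1/\alpha]$, and $\tau_2\le2\alpha^2$ beyond this interval. Therefore

$$
G=a\ln(1-e^{2\pi iN})+O(\varepsilon b\tau_1),\qquad G=O(\varepsilon b). \tag{24}
$$

*Step 3: the end contributions.* In the rest of the proof, the abbreviations $s,\mu,b,\tau_1,\delta$ are evaluated at $x=y$ unless another argument is shown. We integrate the horizontal part of (20) by parts, and choose

$$
c_0=\int_Y^\infty w\,d\eta-\frac1\pi\operatorname{Im}\int_Y^{Y+id}\mathcal E\,d\eta+\frac1\pi\operatorname{Im}G(Y+id).
$$

This replaces $k$ with $k-1=O(e^{y-\operatorname{Re}\eta})$ in the three corresponding terms of the error.

On the vertical side, $N$ starts at a half-integer and $|\arg N'|\le\pi/4$. Hence $N$ stays at a fixed distance from the integers, and $\mathcal E=O(|w|)=O(\varepsilon A\alpha)$. The three terms are thus

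$$
O\big(\varepsilon(A\alpha+b(Y))e^{y-Y}\big).
$$

We have $(A\alpha)^{-1/4}\asymp b(Y)\le b\,e^{(Y-y)/4}$ and $Y-y\ge2\alpha^{-1}\ln A$. So the three terms are $O(\varepsilon\alpha b)$.

Next, $\partial_\eta k=\ell(\eta-y)+\ell(\eta+y)$. The term containing $\ell(\eta+y)$ and the boundary term at $id$ are $O(\varepsilon e^{-T/4}e^{-y})=O(\varepsilon\delta)$. Also,

$$
|\ell(u+id)|=O(e^{-|u|}),\qquad b(x)\le b\,e^{|x-y|/4},\qquad\tau_1(x)\le\tau_1(1+|x-y|)^2.
$$

Using (24) and (15), we arrive at

$$
\lambda^{-\alpha}-r_\pm=2\operatorname{Re}\mathcal E(y+i\pi)
-\frac1\pi\operatorname{Im}\int_{id}^{Y+id}a\ln(1-e^{2\pi iN})\,\ell(\eta-y)\,d\eta+O(\varepsilon\delta). \tag{25}
$$

*Step 4: comparison with equispaced nodes.* Define

$$
\begin{gathered}
W=\frac{\sin\alpha\pi}\pi\lambda^{-\alpha}\asymp\varepsilon e^s,\qquad
\varrho=\frac1\pi\operatorname{Im}N(y+i\pi),\qquad q=e^{-2\pi^2\varrho},\\
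\varphi=\operatorname{Re}N(y+i\pi)-\frac\alpha2(1-q),\qquad
N_0(\eta)=\varphi+\varrho(\eta-y).
\end{gathered}
$$

Then $1-q\asymp\mu$ and $q=O(e^{-s})$. Let $z=e^{2\pi iN(y+i\pi)}$ and $z_0=qe^{2\pi i\varphi}=e^{-i\pi\alpha(1-q)}z$. We have $w(y+i\pi)=We^{-i\pi\alpha}$ and

$$
\left|\frac{e^{-i\pi\alpha}z}{1-z}-\frac{z_0}{1-z_0}\right|\le\frac{2\pi\alpha q^2}{1-q}.
$$

So the first term of (25) is $W$ times the first term of (11), taken at $(\varphi,\varrho)$, up to $O(\varepsilon\alpha b)$.

By (16) and (18), both $N-N_0$ and $N'-\varrho$ are $O(\mu\tau_1)$ at $y+i\pi$. Let $\eta=x+id$ with $0\le x\le Y$ and $|x-y|\le1/\alpha$. Then $s(x)=s+O(1)$. The bounds $N''=O(\mu\tau_1)$ and $w'/w=O(\alpha)$ give

$$
N-N_0=O\big(\mu\tau_1(1+|x-y|)^4\big),\qquad
\frac{a\varrho}W=1+O\big(\tau_1(1+|x-y|)^3\big).
$$

The bound (22) also holds with $W/\varrho$ and $N_0$ in place of $a$ and $N$. The imaginary part on the segment from $N$ to $N_0$ is at least the smaller of its two end values. The mean value inequality therefore gives

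$$
a\ln(1-e^{2\pi iN})-\frac W\varrho\ln(1-e^{2\pi iN_0})
=O\big(\varepsilon b\tau_1(1+|x-y|)^4\big).
$$

In the ranges $|x-y|>1/\alpha$ and $x<0$ we bound the two integrands separately, by (22). These ranges contribute $O(\varepsilon b(\alpha+e^{-y}))$, and the first one includes $x>Y$. From (25), (11) and (15) we conclude that

$$
\lambda^{-\alpha}-r_\pm(\lambda)=W\,Z(\varphi,\varrho)+O(\varepsilon\delta). \tag{26}
$$

*Step 5: amplitude and counting.* For a function $f$, write $\bar f=\frac1\pi\int_0^\pi\operatorname{Re}f(y+iu)\,du$. By (18), $\varrho=\bar\rho+O(\mu\delta)$. We expand $D$ about $\bar S$. The linear term has mean zero, so (9) gives

$$
\bar\rho=D(\bar S)+O(e^{-|s|}\tau_1^2)=D(\bar S)+O(\mu\delta).
$$

Since $D'\asymp\mu$ and $\delta\le1/T+1/\kappa$ is small, we obtain $\varrho=D(\bar S+O(\delta))$.

Now $\bar g=\ln(4\lambda)$. Indeed, both sides have derivative $\pi^{-1}\operatorname{Im}g(y+i\pi)=\tanh(y/2)$, and both are $y+o(1)$ at infinity. The definitions of $D$ and $T$ then give

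$$
WM(\varrho)=\varepsilon\exp\big(\mp\bar P+O(\delta)\big). \tag{27}
$$

For $0\le\operatorname{Im}\eta\le\pi$ and $x\ge0$, the maximum principle gives $0\le\operatorname{Im}g\le\pi$. Hence

$$
\bar P\asymp(1+y)^{-2}+\kappa\alpha b.
$$

Thus $\bar P=O(1)$ and, since $T\ge\kappa$, $\bar P\gtrsim\kappa\delta$. For large $\kappa$, statement 1 follows from (26) and (27). They also show that $\pm(\lambda^{-\alpha}-r_-)>\varepsilon$ wherever $\varphi\equiv\pm\varphi_*(\varrho)\pmod1$.

On the real axis, $|\rho-D(s)|=O(\mu(\alpha|g-x|+P))$. The integral of this bound over $[0,Y]$ is $O(\kappa)$, because $\int_{\mathbb R}\min(1,e^s)e^{-s/4}ds<\infty$. Therefore

$$
\frac{\theta(y)}\pi=\frac{\Phi(T)-\Phi(T-\alpha y)}\alpha+O(\kappa),\qquad0\le y\le Y.
$$

Both the number of nodes in $(0,y]$ and $\varphi(y)$ equal $\theta(y)/\pi+O(1)$. Also $\Phi(T-\alpha y_1)/\alpha=O(A^3)$, since $\Phi(s)=O(e^s)$. This proves statement 3. Statement 2 follows from the intermediate value theorem, applied to $\varphi$ and the ordered continuous curves $j-\varphi_*(\varrho)<j+\varphi_*(\varrho)$, $j\in\mathbb Z$. ∎

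## 6. The number of inversions for $\mathcal L^{-\alpha}$

From now on $\kappa$ and $T_0$ are fixed, so all implied constants are absolute.

### 6.1. Adding a few inversions

Write $f(\lambda)=\lambda^{-\alpha}$ and $d\nu=\frac{\sin\alpha\pi}\pi t^{-\alpha}dt$. We first recall some facts on the interpolation of Markov functions [9].

Let $\omega$ be monic of degree $2n+1$, with positive zeros. Choose $p$ and $Q\ne0$ of degree at most $n$ such that $Qf-p$ vanishes at these zeros, with multiplicities. For every polynomial $S$ of degree at most $n$, Cauchy's formula gives

$$
\frac{S\,(Qf-p)}{\omega}(\lambda)=\int_0^\infty\frac{S(-t)Q(-t)}{\omega(-t)}\frac{d\nu(t)}{\lambda+t}.
$$

The decay at infinity shows that $Q(-t)$ is orthogonal to all lower degrees with respect to $d\nu/|\omega(-t)|$. Hence $Q$ has $n$ simple zeros $-t_j<0$. Taking $S=Q/(\lambda+t_j)$ and $\lambda\to-t_j$ shows that the residues of $r_\omega=p/Q$ are positive. Thus the unique interpolant $r_\omega$ of degree at most $n$ has the form (1). Taking $S=Q$ and using orthogonality, we get for $\lambda>0$

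$$
|f-r_\omega|(\lambda)=|\omega(\lambda)|\min_{\substack{\deg S\le n\\S(\lambda)=1}}
\int_0^\infty\frac{S(-t)^2}{|\omega(-t)|}\frac{d\nu(t)}{\lambda+t}. \tag{28}
$$

Let $\Lambda>0$, and let $V$ be positive and continuous on $[\Lambda,+\infty]$. We use Chebyshev's theorem in the variable $1/\lambda$ [2, Chapter II]. It states that a minimizer $r^*$ of $\sup|f-r|/V$ among functions of degree at most $m$ exists. If its exact degree is $m'$, then the weighted error has $m+m'+2$ points of equioscillation. Hence $r^*$ interpolates $f$ at $2m'+1$ points at least, so it is one of the functions $r_\omega$.

**Proposition 4.** *Let $r$ be a real rational function of degree at most $n$.*

*(a) If $|f-r|\le V$ on $[\Lambda,+\infty]$, then for each integer $j\ge1$ there is $r'$ of degree at most $n+j$ with $|f-r'|\le V/(1+4j\Lambda/\lambda)$ on that interval.*

*(b) If $V\ge\varepsilon$ and $|f-r|\le V$ on $[\Lambda,\lambda_1]$, then there is $r'$ of degree at most $n+3+(1-\alpha)\lambda_1^{-\alpha}/\varepsilon$ with $|f-r'|\le V$ on $[\Lambda,+\infty]$.*

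*Proof.* (a) We may assume that $r=r^*=r_\omega$. In (28), multiply $\omega(z)$ by $(z-\Lambda)^{2j}$, and multiply the minimizing $S(z)$ by $((z+\Lambda)/(\lambda+\Lambda))^j$. Since $|\Lambda-t|\le\Lambda+t$, the error is multiplied by at most

$$
\left(\frac{\lambda-\Lambda}{\lambda+\Lambda}\right)^{2j}\le e^{-4j\Lambda/\lambda}\le\frac1{1+4j\Lambda/\lambda}.
$$

(b) Suppose that the minimal weighted error in degree $m$ exceeds $1$. Let $J$ be the number of the $m+m'+2$ points of equioscillation that lie beyond $\lambda_1$. By (1), $r^*$ is concave in $x=1/\lambda$. If $f-r^*$ has signs $-,+,-$ at three of these points $x_1<x_2<x_3$, then $x^\alpha$ exceeds its chord at $x_2$ by more than $2\varepsilon$. Therefore

$$
2\varepsilon<\int_{x_1}^{x_3}x\,|(x^\alpha)''|\,dx=(1-\alpha)(x_3^\alpha-x_1^\alpha).
$$

Summing over consecutive triples gives $J\le3+(1-\alpha)\lambda_1^{-\alpha}/\varepsilon$.

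At the other points of equioscillation, $r-r^*$ alternates in sign. Its degree is at most $n+m'$, so $m+m'+1-J\le n+m'$. Hence $m\le n+2+(1-\alpha)\lambda_1^{-\alpha}/\varepsilon$, and the claim follows. ∎

### 6.2. The main estimate

**Proposition 5.** *There is an absolute constant $C$ such that, for every $\alpha\in(0,1)$ and every $\varepsilon>0$,*

$$
\left|m(\alpha,\varepsilon)-\frac1\alpha\,\Phi\!\left(\ln\frac{4^{1+\alpha}\sin\alpha\pi}{\varepsilon}\right)\right|\le C.
$$

*Proof.* Write $\mathcal N=\Phi(T)/\alpha$ and $m=m(\alpha,\varepsilon)$. We shall use the inequality $\sin\alpha\pi\ge\pi\alpha(1-\alpha)$.

*The case $T\ge T_0$.* By Proposition 3, both $r_\pm$ have degree $\mathcal N+O(1)$. Moreover,

$$
(1-\alpha)\lambda_1^{-\alpha}/\varepsilon=O(e^{T-\alpha y_1}/\alpha)=O(1).
$$

Applying Proposition 4(b) to $r_+$, with $\Lambda=1$ and $V=\varepsilon$, gives $m\le\mathcal N+O(1)$.

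Conversely, let $r$ have degree at most $m$ and error at most $\varepsilon$. Then $r-r_-$ alternates in sign at $2\mathcal N-O(1)$ points. Its degree is at most $m+\mathcal N+O(1)$, so $m\ge\mathcal N-O(1)$.

*The case $T<T_0$.* Proposition 4(b) with $\Lambda=\lambda_1=1$ and $r=1$ gives $m=O(1+e^T/\alpha)$. Also $\mathcal N=O(e^T/\alpha)$. There is thus nothing to prove when $e^T/\alpha$ is bounded. In particular, we may assume $\alpha\le1/2$.

Put $\varepsilon_0=\varepsilon e^{T-T_0}$ and $\Lambda=e^{(T_0-T)/\alpha}$. By scaling, $m$ is the least degree that gives accuracy $\varepsilon_0$ on $[\Lambda,+\infty)$. Let $r_\pm$ and $\lambda_1$ be those constructed for $\varepsilon_0$, that is, for the level $T_0$. We may assume that $\lambda_1/\Lambda$ exceeds any prescribed absolute constant, since otherwise $e^T/\alpha$ is bounded.

Let $\tilde r_\pm$ be obtained from $r_\pm$, written as in (1), by deleting the terms with $t_j<\Lambda$. For $y=\ln\Lambda+O(1)$ we have

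$$
\Phi(T_0-\alpha y)/\alpha=\mathcal N+O(1), \tag{29}
$$

because $D$ is bounded on $(-\infty,T_0]$. Hence $\tilde r_\pm$ have degree $\mathcal N+O(1)$.

For $t<\Lambda$ we have $(\Lambda+t)^{-1}-(2\Lambda+t)^{-1}\ge1/(6\Lambda)$. Statement 1 of Proposition 3 and the bound $\alpha=O(\varepsilon_0)$ then give

$$
\sum_{t_j<\Lambda}c_j\le6\Lambda\big(r_\pm(\Lambda)-r_\pm(2\Lambda)\big)
\le6\Lambda\big(\alpha+O(\varepsilon_0)\big)\le C_1\varepsilon_0\Lambda,
$$

for an absolute integer $C_1\ge1$. Thus $|r_\pm-\tilde r_\pm|\le\varepsilon_0u$, where $u=C_1\Lambda/\lambda$.

For the upper bound, apply Proposition 4(b) to $\tilde r_+$ with $V=\varepsilon_0(1+u)$. Then apply Proposition 4(a) with $j=C_1$. This gives accuracy $\varepsilon_0$ on $[\Lambda,+\infty)$ in degree $\mathcal N+O(1)$.

For the lower bound, Proposition 4(a) gives $r'$ of degree at most $m+C_1$ with

$$
|f-r'|\le\frac{\varepsilon_0}{1+2u}\le\varepsilon_0(1-u),\qquad\lambda\ge2C_1\Lambda.
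$$

By Proposition 3 and (29), $f-\tilde r_-$ exceeds $\varepsilon_0(1-u)$ in modulus, with alternating signs, at $2\mathcal N-O(1)$ points of $[2C_1\Lambda,\lambda_1]$. Counting the zeros of $r'-\tilde r_-$ gives $m\ge\mathcal N-O(1)$. ∎

### 6.3. A uniform version of Stahl's formula

**Proposition 6.** *For all $m$ larger than an absolute constant, and uniformly in $\alpha\in(0,1)$,*

$$
E_m(\alpha)=4^{1+\alpha}\sin(\alpha\pi)\,e^{-\Phi^{-1}(\alpha m)}
\left(1+O\!\left(\frac1m+\sqrt{\frac\alpha m}\right)\right). \tag{30}
$$

*Let $m\to\infty$, with $\alpha$ allowed to depend on $m$. Then:*

1. *the equivalence (4) holds if and only if $\alpha m\to\infty$;*
2. *if $\alpha m\to\tau\in(0,+\infty)$, then $mE_m(\alpha)\to4\pi\tau e^{-\Phi^{-1}(\tau)}$;*
3. *if $\alpha m\to0$, then $mE_m(\alpha)\to\frac12$.*

*Proof.* Let $T_m$ be the value of $T$ at $\varepsilon=E_m(\alpha)$. We have $m(\alpha,\varepsilon)\le m$ at this value, and $m(\alpha,\varepsilon)>m$ for every smaller one. Proposition 5 gives $\Phi(T_m)=\alpha(m+O(1))$. By (9) and (10), $(\Phi^{-1})'(u)\asymp u^{-1}+u^{-1/2}$, which proves (30).

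Statements 2 and 3 follow from (30) and (10). For statement 1, consider $2\pi\sqrt u-\Phi^{-1}(u)$. This continuous function is positive, because $D(s)>\max(s,0)/(2\pi^2)$. By (10), it tends to $+\infty$ as $u\to0$ and to $0$ as $u\to+\infty$. ∎

**Remark 2.** By (5) and (10), for $T\ge0$,

$$
m(\alpha,\varepsilon)=\frac{T^2}{4\pi^2\alpha}+\frac{c_*+O(e^{-2T})}\alpha+O(1).
$$

Solving (4) for $m$ gives only the first term. When $\alpha$ is small, this falls short by about $c_*/\alpha$ inversions, however small $\varepsilon$ may be.

## 7. Conclusions

The poles left out of the estimate (3) add up to a Jacobi zeta function. Equalizing its amplitude along the integration variable gives the least number of inversions, up to an absolute additive constant, for every exponent in $(0,1)$ and every accuracy. The formula requires only the function $\Phi$ of one variable.

We have not evaluated the additive constant, and we report no numerical experiments. The rule (19) is explicit, but its accuracy is proved only on $[1,\lambda_1]$ and for $T\ge T_0$. The extension to the whole half-line and to all tolerances goes through best approximants, at the cost of a bounded number of inversions.
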